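# WHY DO TWO LOSS FUNCTIONS SELECT THE SAME REGULARIZATION RATE? A SHORT PROOF OF THE WAHBA–WANG THEOREM

Claude

*Autonomous unpublished manuscript*

*Key Words and Phrases:* bias–variance balance; deconvolution; method of regularization; optimal regularization parameter.

## ABSTRACT

Wahba and Wang determined when the regularization parameters that minimize solution error and prediction error have the same order, in the Fourier sequence model for periodic deconvolution with power-law coefficients. We give a short, self-contained proof of their whole theorem in that model. The first-order condition for the exact risk forces squared bias and variance to have the same order at every minimizer. The two parameters can then be compared without computing either one: they have the same order exactly when one elementary integral converges. The solution error lost by tuning for prediction has the order of a fixed power of their ratio.

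## 1. INTRODUCTION

Suppose that a periodic function $f$ is to be recovered from $n$ noisy, equally spaced values of

$$g(t)=\int_0^1 h(t-s)f(s)\,ds,$$

by least squares with a penalty proportional to $\lambda\int (f^{(m)})^2$. One would like to use the value $\lambda_S$ that minimizes the mean square error in $f$. Generalized cross-validation aims instead at the value $\lambda_P$ that minimizes the mean square error in $g$ (see Li [5]).

Wahba and Wang [9] compared the two in the associated Fourier sequence model. The coefficients of $f$ and $h$ have orders $k^{-\alpha}$ and $k^{-\beta}$, with $\alpha>\frac12$, $\beta>0$ and $m>\frac14$. They found that $\lambda_P$ and $\lambda_S$ have the same order if $\beta>\alpha-(2m+\frac12)$, and that $\lambda_P=o(\lambda_S)$ otherwise. They also gave the consequences for the solution error. For related work on cross-validation see Lukas [7] and Vogel [8]. For minimax bounds with general filters see Li and Werner [4].

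The argument in [9] is the simplest one we know for the complete theorem. It quotes a three-branch asymptotic formula of Cox [2] and Lukas [6], and minimizes each of the three resulting approximations to the risk. It then compares the answers in six parameter ranges and substitutes them back to obtain the errors.

Our proof rests on one fact that holds in all ranges: at an exact minimizer, squared bias and variance have the same order. From it we obtain

$$\frac{\mathrm{MSSE}(\lambda_S)}{\mathrm{MSSE}(\lambda_P)}\asymp\Big(\frac{\lambda_P}{\lambda_S}\Big)^{\frac{2\beta+1}{2(m+\beta)}},\tag{1.1}$$

where MSSE is the mean square solution error. Thus comparing the errors and comparing the parameters are the same problem. The left side is at most 1, so $\lambda_P=O(\lambda_S)$. One application of l'Hôpital's rule then gives $\lambda_P=o(\lambda_S)$ in all four ranges where it holds, including the two with logarithmic factors. No asymptotic formula is quoted and no approximation is differentiated. Subcases arise only at the end, when a power is integrated to display the exponents.

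Several ingredients are known. The sign of the derivative of the ridge risk was used by Hoerl and Kennard [3], and splitting a spectral sum at the effective cutoff is standard. Blanchard, Hoffmann and Reiß [1] work with oracle parameters *defined* by equating squared bias and variance, and they transfer bounds from prediction error to solution error. Our step (4.3) is a transfer of that kind, made for the actual minimizers.

Section 2 fixes the model, Section 3 proves the balance, and Section 4 states and proves the theorem.

## 2. THE MODEL AND THE TWO ERRORS

We use the model in which the theorem of [9] is formulated, where aliasing is disregarded. The data are

$$z_k=h_kf_k+\xi_k,\qquad E\xi_k=0,\quad E\xi_k^2=\sigma^2/n,\qquad k=1,\dots,n,$$

with $\sigma>0$ fixed. Throughout,

$$|f_k|\asymp k^{-\alpha},\qquad |h_k|\asymp k^{-\beta}\quad(k\ge1),\qquad \alpha>\tfrac12,\quad\beta>0,\quad m>\tfrac14.\tag{2.1}$$

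Here $U\asymp V$ means that $U/V$ lies between two positive constants independent of $k$, $n$ and $\lambda$. Statements about the orders of minimizers are for $n$ sufficiently large.

The minimizer of $\sum(z_k-h_kf_k)^2+\lambda\sum k^{2m}f_k^2$ is

$$\hat f_k=(1-\theta_k)\frac{z_k}{h_k},\qquad \theta_k=\frac{\lambda k^{2m}}{h_k^2+\lambda k^{2m}}.$$

For weights $q_k\asymp k^\gamma$, the risk is

$$\mathrm{MSE}_q(\lambda)=E\sum_{k=1}^n q_k(\hat f_k-f_k)^2=B+V,$$

where the squared bias $B=\sum_{k\le n}b_k$ and the variance $V=\sum_{k\le n}v_k$ have terms

$$b_k=q_kf_k^2\theta_k^2,\qquad v_k=\frac{\sigma^2}{n}\,\frac{q_k}{h_k^2}\,(1-\theta_k)^2.$$

We consider two losses. The solution error MSSE has $q_k=1$ and $\gamma=0$. The prediction error MSPE has $q_k=h_k^2$ and $\gamma=-2\beta$.

Put

$$r=2(m+\beta),\qquad p=2(\alpha+\beta),\qquad \delta=\alpha-(2m+\tfrac12),$$

and describe $\lambda$ by its cutoff frequency $N=\lambda^{-1/r}$. Since $\theta_k/(1-\theta_k)\asymp(k/N)^r$,

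$$\begin{aligned}
\theta_k&\asymp(k/N)^r, & 1-\theta_k&\asymp1 &&\text{for }k\le N,\\
\theta_k&\asymp1, & 1-\theta_k&\asymp(N/k)^r &&\text{for }k\ge N/2.
\end{aligned}\tag{2.2}$$

## 3. THE BALANCE LEMMA

**Lemma:** Assume (2.1), take either loss, and let

$$I_\gamma(N)=\int_1^N y^{2\delta-4\beta-\gamma-1}\,dy.$$

(i) For $2\le N\le n$,

$$V\asymp\frac{N^{\gamma+2\beta+1}}{n},\qquad \frac BV\asymp\frac{n\,I_\gamma(N)}{N^p}.$$

(ii) The risk attains its minimum over $\lambda>0$. For any choice of minimizers, as $n\to\infty$ we have $N\to\infty$, $N\le n$ eventually, and $B\asymp V$.

**Proof:** (i) For $k\ge N/2$, (2.2) gives

$$b_k\asymp k^{\gamma-2\alpha},\qquad v_k\asymp n^{-1}N^{2r}k^{\gamma-4m-2\beta}.$$

Both exponents of $k$ are less than $-1$. For any $e<-1$, the sums of $k^e$ over $k>N$ and over $N/2\le k\le N$ both have order $N^{e+1}$. So the terms with $k>N$ can be dropped from $B$ and $V$ without changing their orders.

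For $k\le N$ we have $v_k\asymp k^{\gamma+2\beta}/n$, with $\gamma+2\beta\ge0$. Hence

$$V\asymp\frac{N^{\gamma+2\beta+1}}{n}\asymp\sum_{N/2\le k\le N}v_k.\tag{3.1}$$

For the bias, comparing a sum of powers with its integral and substituting $x=N/y$ gives

$$B\asymp\sum_{k\le N}b_k\asymp\int_1^N x^{\gamma-2\alpha}(x/N)^{2r}\,dx=N^{\gamma-2\alpha+1}I_\gamma(N).\tag{3.2}$$

Dividing (3.2) by (3.1) proves (i).

(ii) Since $\lambda\,d\theta_k/d\lambda=\theta_k(1-\theta_k)$, we have the exact identity

$$\frac\lambda2\,\mathrm{MSE}_q'(\lambda)=\sum_{k=1}^n\big[(1-\theta_k)b_k-\theta_kv_k\big].\tag{3.3}$$

The $k$th bracket has the sign of $\lambda k^{2m}f_k^2-\sigma^2/n$. The risk therefore decreases for small $\lambda$ and increases for large $\lambda$. So a minimizer exists, and (3.3) vanishes at every minimizer.

The minimum tends to 0 as $n\to\infty$. Indeed, $B\to0$ as $\lambda\to0$, uniformly in $n$, by dominated convergence, while $V\to0$ for each fixed small $\lambda$ by (i). At a minimizer, therefore, $b_1\to0$, which forces $N\to\infty$. Also $N\le n$ eventually, since $N>n$ would give $V\asymp n^{-1}\sum_{k\le n}k^{\gamma+2\beta}\ge1$.

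Finally, $1-\theta_k\asymp1$ on $k\le N$, and by (3.2) these frequencies carry at least a fixed fraction of $B$. Likewise $\theta_k\asymp1$ on $N/2\le k\le N$, and by (3.1) these carry at least a fixed fraction of $V$. As $0<\theta_k<1$, the vanishing of (3.3) yields

$$B\asymp\sum_{k=1}^n(1-\theta_k)b_k=\sum_{k=1}^n\theta_kv_k\asymp V.\qquad\blacksquare$$

## 4. COMPARISON OF THE OPTIMAL λ FOR MSSE AND MSPE

Let $\lambda_S$ and $\lambda_P$ be any minimizers of MSSE and MSPE. The parts of the theorem are lettered as in [9].

**Theorem (Wahba and Wang):** In the model of Section 2, assume (2.1) and let $\delta=\alpha-(2m+\frac12)$.

(A), (B) If $\delta\le0$ (case A) or $0<\delta<\beta$ (case B), then

$$\lambda_P\asymp\lambda_S\asymp n^{-\frac{m+\beta}{\alpha+\beta}}.$$

(C) If $\beta\le\delta$, then $\lambda_P=o(\lambda_S)$. The order of $\lambda_P$ has no further dependence on $\alpha$:

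$$\lambda_P\asymp n^{-\frac{2(m+\beta)}{4(m+\beta)+1}}\ \text{ if }\beta<\delta,\qquad \lambda_P\asymp(n\log n)^{-\frac{2(m+\beta)}{4(m+\beta)+1}}\ \text{ if }\beta=\delta.$$

(D) In cases (A) and (B), $\mathrm{MSSE}(\lambda_P)\asymp\mathrm{MSSE}(\lambda_S)$. In case (C), $\mathrm{MSSE}(\lambda_S)/\mathrm{MSSE}(\lambda_P)\to0$. Moreover

$$\mathrm{MSSE}(\lambda_S)\asymp\begin{cases}n^{-\frac{\alpha-1/2}{\alpha+\beta}}&\text{if }\beta>\delta/2\ \text{ (which includes (A) and (B)),}\\[4pt] n^{-\frac{4(m+\beta)}{4m+6\beta+1}}&\text{if }\beta<\delta/2.\end{cases}\tag{4.1}$$

The second rate improves to the first when $m$ is increased until $\beta>\delta/2$.

**Proof:** Let $N_S$ and $N_P$ be the cutoffs of $\lambda_S$ and $\lambda_P$. The integrals of the Lemma for the two losses are

$$I_S(N)=\int_1^N y^{2(\delta-2\beta)-1}\,dy\ \le\ I_P(N)=\int_1^N y^{2(\delta-\beta)-1}\,dy.$$

Both cutoffs tend to infinity, and the balance $B\asymp V$ reads

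$$N_S^p\asymp n\,I_S(N_S),\qquad N_P^p\asymp n\,I_P(N_P).\tag{4.2}$$

For the solution error, $B/V$ is bounded at $\lambda_S$. It is also bounded at $\lambda_P$, where by (i) and (4.2) it has order $I_S(N_P)/I_P(N_P)\le1$. So at both parameters MSSE has the order of its variance:

$$\mathrm{MSSE}(\lambda_S)\asymp\frac{N_S^{2\beta+1}}{n},\qquad \mathrm{MSSE}(\lambda_P)\asymp\frac{N_P^{2\beta+1}}{n}.\tag{4.3}$$

This proves (1.1). Since $\lambda_S$ minimizes MSSE, it also gives $N_S\le CN_P$ for some constant $C$.

(A), (B) Here $\beta>\delta$, so both integrals have finite positive limits. By (4.2), $N_S\asymp N_P\asymp n^{1/p}$. Thus both parameters have order $n^{-r/p}$.

(C) Here $I_P(N)\to\infty$. By l'Hôpital's rule, in the form that requires only the denominator to tend to infinity,

$$\lim_{N\to\infty}\frac{I_S(CN)}{I_P(N)}=\lim_{N\to\infty}C^{2(\delta-2\beta)}N^{-2\beta}=0.$$

Hence (4.2) gives

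$$\Big(\frac{N_S}{N_P}\Big)^p\asymp\frac{I_S(N_S)}{I_P(N_P)}\le\frac{I_S(CN_P)}{I_P(N_P)}\to0,$$

that is, $\lambda_P=o(\lambda_S)$.

For the order of $\lambda_P$, note that $p-2(\delta-\beta)=2r+1$. If $\beta<\delta$, then $I_P(N)\asymp N^{2(\delta-\beta)}$, and (4.2) becomes $N_P^{2r+1}\asymp n$. If $\beta=\delta$, it becomes $N_P^{2r+1}\asymp n\log N_P$, and taking logarithms shows that $\log N_P\asymp\log n$. These are the stated rates.

(D) The two comparisons follow from (1.1) and (A)–(C). If $\beta>\delta/2$, then $I_S(N_S)\asymp1$, so $N_S^p\asymp n$. If $\beta<\delta/2$, then $I_S(N_S)\asymp N_S^{2(\delta-2\beta)}$, so $N_S^d\asymp n$, where

$$d=p-2(\delta-2\beta)=4m+6\beta+1.$$

Now (4.3) gives (4.1), with exponents $1-(2\beta+1)/p$ and $1-(2\beta+1)/d$ of $1/n$. As $m$ increases, $\delta$ decreases and $d$ increases, reaching $p$ when $\delta=2\beta$. This proves the last assertion. $\blacksquare$

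We close with three remarks.

First, the proof shows where the threshold comes from. Prediction error gives relatively more weight to low frequencies, which puts an extra factor $y^{2\beta}$ in its integral. When that integral diverges, the bias at frequencies far below the cutoff drives $\lambda_P$ below the order of $\lambda_S$.

Second, the comparison in (D) includes the boundary $\beta=\delta/2$, which is omitted from part (D) in [9]. The condition $\alpha+\beta>1$, imposed there so that $g$ is defined pointwise, is not needed in the sequence model.

Third, one may include in the risk the error $\sum_{k>n}q_kf_k^2$ from the unestimated coefficients. This term does not depend on $\lambda$, so the minimizers are unchanged. For $2\le N\le n$ it is $O(N^{\gamma-2\alpha+1})$, hence $O(B)$ by (3.2). The theorem therefore holds under this convention too.

## BIBLIOGRAPHY

[1] G. Blanchard, M. Hoffmann and M. Reiß (2018) Optimal adaptation for early stopping in statistical inverse problems, *SIAM/ASA J. Uncertain. Quantif., 6*, pp 1043-1075. arXiv:1606.07702.

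[2] D.D. Cox (1988) Approximation of method of regularization estimators, *Ann. Statist., 16*, pp 694-712.

[3] A.E. Hoerl and R.W. Kennard (1970) Ridge regression: biased estimation for nonorthogonal problems, *Technometrics, 12*, pp 55-67.

[4] H. Li and F. Werner (2020) Empirical risk minimization as parameter choice rule for general linear regularization methods, *Ann. Inst. H. Poincaré Probab. Statist., 56*, pp 405-427. arXiv:1703.07809.

[5] K.-C. Li (1986) Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing, *Ann. Statist., 14*, pp 1101-1112.

[6] M.A. Lukas (1988) Convergence rates for regularized solutions, *Math. Comp., 51*, pp 107-131.

[7] M.A. Lukas (1993) Asymptotic optimality of generalized cross-validation for choosing the regularization parameter, *Numer. Math., 66*, pp 41-66.

[8] C.R. Vogel (2002) *Computational Methods for Inverse Problems*, Society for Industrial and Applied Mathematics, Philadelphia, PA.

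[9] G. Wahba and Y. Wang (1990) When is the optimal regularization parameter insensitive to the choice of the loss function?, *Commun. Statist.-Theory Meth., 19*, pp 1685-1700.
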